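# Optimal On-Line Scheduling of Fixed-Utilization Tasks: From Identical Processors to Arbitrary Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regnier, Lima and Massa showed how to schedule fixed-utilization tasks, which include implicit-deadline periodic tasks, optimally on identical processors without disturbing every task at every deadline. We study the same problem on any platform with finitely many configurations, in continuous time and with instantaneous reconfiguration. For $n$ tasks, we give an on-line scheduler that loses no capacity and reconfigures $O(\log n)$ times per job on average. On some platforms, every optimal on-line scheduler needs $\Omega(\log n)$. Our scheduler changes the state of individual tasks $O(\kappa\log^2 n)$ times per job, where $\kappa$ is the largest number of tasks that change state along an edge of the convex hull of the configurations. When the state of a task is its speed, $\kappa$ is also a worst-case lower bound. The overhead of optimality is thus determined on every such platform up to a factor $O(\log^2 n)$. For sporadic tasks, no on-line bound in terms of $n$ and $\kappa$ exists, even on three unrelated processors.

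## I. Introduction

### A. Motivation

There is a simple way to schedule implicit-deadline periodic tasks without losing capacity: cut time at every deadline, and give every task its proportional share of every slice [2], [3]. The method works on almost any hardware, but a single deadline may then disturb all $n$ tasks.

Regnier, Lima and Massa [1] avoided this cost on $m$ identical processors. They alternately pack tasks into servers and replace servers by their idle time, until one processor remains. The resulting algorithm, RUN, was later proved to make $O(\log m)$ preemptions per job on average [4].

That reduction needs interchangeable processors and tasks that use one processor each. It does not cover heterogeneous cores, affinity masks, gang tasks or shared caches, and in such systems low overhead is not always possible. As an illustration, take $m$ processors, $m$ sequential tasks, and one task that needs all the processors at once. If every task must run half of the time, the system has to alternate between the wide task and all the others. When the wide task has a short period, each of its jobs causes at least $m+1$ starts and stops.

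We therefore ask what optimality costs on a given platform, and which property of the platform determines that cost.

### B. Contribution

We keep the task model of [1] and let the platform be any finite set of *configurations*. A configuration gives each task a state, which determines its speed. A *reconfiguration* is an instant at which the configuration changes. A *switch* is a change in the state of one task. The *width* $\kappa$ of the platform is the largest number of tasks whose states differ at the two ends of an edge of the convex hull of the configurations.

All bounds per job are averages over the jobs released so far. We prove the following.

1. On every platform, an on-line scheduler meets all deadlines of any fixed-utilization system that fits the capacity of the platform. It makes $O(\log n)$ reconfigurations and $O(\kappa\log^2 n)$ switches per job. A variant makes at most $\log_2 n+O(1)$ reconfigurations per job (Theorem IV.1). For rational data, both run in polynomial time if linear optimization over the configurations does (Theorem IV.2).
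2. On every platform in which the state of a task is its speed, some periodic systems need arbitrarily close to $\kappa$ switches per job (Theorem V.1).
3. On some platforms, every optimal on-line scheduler needs $\frac12\log_2 n-O(1)$ reconfigurations per job (Theorem V.2).
4. The width is bounded independently of the number of processors for unrelated processors of boundedly many types, and for gang tasks of bounded size. Hence $O(\log^2 n)$ preemptions and migrations per job suffice for them (Theorem V.3).

Two further results concern the task model. Off-line, on platforms described by task modes, arbitrary feasible job windows can be met with four reconfigurations and $O(\kappa\log n)$ switches per job (Theorem V.4). On-line, sporadic releases can force unbounded overhead (Theorem V.5).

The main idea is to give each server a vector budget and to measure it by the dimension of the face that contains it. A server can be cut in two so that $k$ chosen tasks receive their exact shares in both parts. The total dimension then grows by at most $k$, however many other tasks there are.

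### C. Structure

Section II gives the model. Section III defines servers and two ways of splitting them. Section IV presents and analyzes the scheduler. Section V contains the lower bounds, the applications and the other task models. Related work is discussed in Section VI, and Section VII concludes.

## II. System Model and Notation

### A. Fixed-Utilization Tasks

**Definition II.1 (Fixed-Utilization Task, after [1]).** A task $\tau_i$ has a utilization $u_i\ge0$ and a deadline set $D_i\subset[0,\infty)$. This set contains $0$, is unbounded, and has finitely many points in each bounded interval. Consecutive points $a<b$ of $D_i$ define a job with release time $a$, deadline $b$ and requirement $u_i(b-a)$. The job is *current* during $[a,b)$.

There are $n$ tasks. A periodic task has equally spaced deadlines, and an offset is represented by an initial dummy job. An *on-line* scheduler is deterministic, knows the utilizations, and learns the deadline of each job at its release.

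### B. Platforms

**Definition II.2 (Platform).** A platform is a finite set $V\subset\mathbb R^{q_1}\times\dots\times\mathbb R^{q_n}$ of configurations. The $i$-th component of $v\in V$ is the state of $\tau_i$. Its speed $s_i(v)\ge 0$ is a linear function of that component. We write $P=\operatorname{conv}V$.

Two kinds of platform are of particular interest.

- In a *rate platform*, the state of a task is its speed.
- In a *mode platform*, the state is a unit vector naming one of finitely many modes, such as a processor type or a number of cores. One mode is idle and has speed zero. The other speeds are arbitrary.

In both cases, any set of combinations of states may be allowed.

**Definition II.3 (Width).** The width $\kappa$ is the maximum, over the edges of $P$, of the number of tasks whose states differ at the two endpoints.

**Lemma II.1.** *Two points of a $d$-dimensional face of $P$ differ in the states of at most $\kappa d$ tasks.*

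*Proof.* The directions of the face are spanned by $d$ edge directions. A task whose state changes along none of these has a constant state on the face. ∎

### C. Schedules

**Definition II.4 (Feasible Schedule).** A schedule is a right-continuous map $\Sigma:[0,\infty)\to V$ with finitely many changes in each bounded interval. Let
$$y_i(t)=\int_0^t\big(s_i(\Sigma(t'))-u_i\big)\,dt'.$$
The schedule is feasible if $y_i$ vanishes on $D_i$ for every $i$.

As in [1], jobs receive exactly their requirements and changes take no time.

The system is *admissible* if some $x\in P$ has $s_i(x)=u_i$ for all $i$. This condition is necessary for feasibility whenever job lengths are bounded. Indeed, the $y_i$ are then bounded, so any limit point of the time averages of $\Sigma$ is such an $x$. We call a scheduler *optimal* if it is feasible for every admissible system.

For an admissible system, we fix a vertex $x^*$ of the polytope $\{x\in P: s_i(x)=u_i\text{ for all }i\}$. The smallest face of $P$ containing $x^*$ has dimension at most $n$. Otherwise $x^*$ could be moved in two opposite directions within that face without changing any speed.

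## III. Servers

### A. Server Model

Let $K=\{(\ell,\ell x):\ell\ge0,\ x\in P\}$ be the cone over $P$. For $w=(\ell,\ell x)\in K$, define
$$|w|=\ell,\qquad e_i(w)=\ell\,(s_i(x)-u_i).$$
Both are linear in $w$. If the platform averages $x$ for $\ell$ time units, then $e_i(w)$ is the work that $\tau_i$ receives in excess of its share.

Let $K(w)$ be the smallest face of $K$ containing $w$. The *rank* of $w$ is $\operatorname{rk}w=\dim K(w)$. For $w\neq0$, the smallest face of $P$ containing $x$ has dimension $\operatorname{rk}w-1$. So rank one means that $x$ is a vertex of $P$, and hence a configuration. If $w=z+z'$ with $z,z'\in K$, then $K(z)$ and $K(z')$ are contained in $K(w)$.

**Definition III.1 (Server).** A server consists of a nonempty window $[a,b)$ and a budget $w\in K$ with $|w|=b-a$. Suppose that $z$ and $w-z$ are nonzero elements of $K$. *Splitting* the server by $z$ replaces it with the servers $([a,a+|z|),z)$ and $([a+|z|,b),w-z)$.

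### B. Split Operations

Fix a budget $w\ne0$ and a set $A$ of $k$ tasks with $e_i(w)=0$ for all $i\in A$. Define the polytope
$$Z=\{z:\ z\in K,\ w-z\in K,\ e_i(z)=0\text{ for all }i\in A\}.$$
It contains the segment from $0$ to $w$. These two points are vertices of $Z$, being the unique minimizer and maximizer of $|z|$.

**Lemma III.1.** *If $z$ lies in a face of $Z$ of dimension $f$, then*
$$\operatorname{rk}z+\operatorname{rk}(w-z)\le \operatorname{rk}w+k+f.$$

*Proof.* The spans of $K(z)$ and $K(w-z)$ lie in the span of $K(w)$. Consider the vectors $\xi$ that belong to both spans and have $e_i(\xi)=0$ for all $i\in A$. They form a space of dimension at least $\operatorname{rk}z+\operatorname{rk}(w-z)-\operatorname{rk}w-k$.

The points $z$ and $w-z$ are relatively interior to $K(z)$ and $K(w-z)$. Hence $z\pm\varepsilon\xi\in Z$ for small $\varepsilon$, so $\xi$ is parallel to every face of $Z$ containing $z$. The space therefore has dimension at most $f$. ∎

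The first operation cuts at a prescribed time.

**Lemma III.2 (Timed Split).** *For $0<\ell<|w|$, some $z\in Z$ has $|z|=\ell$ and*
$$\operatorname{rk}z+\operatorname{rk}(w-z)\le\operatorname{rk}w+k+1.$$

*Proof.* Take a vertex of the nonempty polytope $Z\cap\{|z|=\ell\}$. It lies in a face of $Z$ of dimension at most one, so Lemma III.1 applies. ∎

The second operation leaves the time free and divides the rank evenly.

**Lemma III.3 (Balanced Split).** *Suppose that $\operatorname{rk}w\ge k+2$, and let $\sigma=\operatorname{rk}w+k$. Some $z\in Z\setminus\{0,w\}$ has*
$$\operatorname{rk}z\le\lfloor\sigma/2\rfloor,\qquad \operatorname{rk}(w-z)\le\lceil\sigma/2\rceil.$$

*Proof.* Both bounds are smaller than $\operatorname{rk}w$. Follow a path of edges of $Z$ from $0$ to $w$. It has consecutive vertices $z,z'$ with $\operatorname{rk}z\le\lfloor\sigma/2\rfloor<\operatorname{rk}z'$.

Let $\zeta$ be an interior point of this edge. Then $K(z')\subseteq K(\zeta)$, so $\operatorname{rk}\zeta>\lfloor\sigma/2\rfloor$. Also $K(w-z)\subseteq K(w-\zeta)$. Lemma III.1 gives
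$$\operatorname{rk}(w-z)\le\operatorname{rk}(w-\zeta)\le\sigma+1-\operatorname{rk}\zeta\le\lceil\sigma/2\rceil.$$
Neither part has the rank of $w$, so $z\notin\{0,w\}$. ∎

## IV. On-Line Scheduling

### A. Scheduling Rules

Time is divided into *epochs*, the first starting at $0$. An epoch that starts at $t_0$ ends at the latest deadline $t_1$ of the jobs current at $t_0$. It begins with one *root* server, with window $[t_0,t_1)$ and budget $(t_1-t_0)(1,x^*)$.

At a decision time $t$, the scheduler holds a list of *pending* servers whose windows partition $[t,t_1)$. For a pending server $S$, let $A(S)$ be the set of tasks whose current deadline lies strictly inside the window of $S$.

Fix a parameter $C\ge1$. Let $S=([t,b),w)$ be the first pending server, and put $k=|A(S)|$ and $d=\operatorname{rk}w-1$. The scheduler repeatedly applies the following rules, with $A=A(S)$.

1. If $d>Ck$, make a balanced split of $S$.
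2. Otherwise, if $k\ge1$, make a timed split of $S$ at the $\lceil k/2\rceil$-th smallest of its $k$ deadlines, counted with multiplicity.
3. Otherwise $d=k=0$, so $w=(b-t)(1,v)$ for some $v\in V$. Run $v$ during $[t,b)$ and remove $S$. At time $b$, read any new deadlines. If the list is empty, start a new epoch.

### B. Correctness

**Lemma IV.1.** *For an admissible system, every prescribed split exists, and $y_i=0$ at every deadline of $\tau_i$ that the scheduler reaches.*

*Proof.* We maintain two invariants for each task $\tau_i$.

- (a) Every pending server whose window ends after the current deadline of $\tau_i$ has $e_i=0$.
- (b) The sum of $y_i(t)$ and the values of $e_i$ over all pending servers is zero.

At the start of an epoch, $y_i=0$. This is trivial at time $0$, and later follows from (b) for the empty list. The root has $e_i=0$, so both invariants hold.

By (a), the first server has $e_i=0$ for all $i\in A(S)$. In Rule 1 we also have $\operatorname{rk}w\ge k+2$. So Lemmas III.2 and III.3 apply. A split preserves (b) by linearity. If $i\in A(S)$, both parts have $e_i=0$. If $i\notin A(S)$, the current deadline of $\tau_i$ is at least $b$, and neither part ends after it. Thus (a) is preserved.

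In Rule 3, no deadline lies in $(t,b)$. The value $e_i(w)$ passes from the list to $y_i$, which preserves (b). If $b$ is a deadline of $\tau_i$, all remaining servers have $e_i=0$ by (a), so $y_i(b)=0$ by (b). The new deadline is later than the old one, so (a) continues to hold. ∎

### C. Overhead

Put $L=\lceil\log_2(n+1)\rceil$ and $B(j)=\sum_{i=1}^j\lceil\log_2 i\rceil$. The functions $B(j)$ and $B(j+1)$ vanish at $j=0$ and have nonnegative, nondecreasing increments. Both are therefore monotone and superadditive. Since $\lceil\log_2j\rceil=1+\lceil\log_2\lceil j/2\rceil\rceil$ for $j\ge2$, induction gives
$$B(j)=B(\lfloor j/2\rfloor)+B(\lceil j/2\rceil)+j-1\qquad(j\ge1).\tag{1}$$

Fix $T>0$, and let $N$ be the number of jobs released in $[0,T)$. The sums below range over any finite initial sequence of steps taken at times before $T$. All budgets lie in $K((1,x^*))$, so all ranks are at most $n+1$. Define
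$$M=\sum_{\text{roots}}\operatorname{rk}w+\sum_{\text{timed splits}}(k+1).$$

**Lemma IV.2.** $M\le(L+3)N$.

*Proof.* The $n$ jobs current at the start of an epoch are all due by its end. So there are at most $N/n$ epochs, and the roots contribute at most $2N$. Timed splits cut at distinct deadlines of released jobs, so there are at most $N$ of them. It remains to show that their values of $k$ sum to at most $LN$.

Let $\Phi$ be the sum of $B(|A(S)|+1)$ over the pending servers. Apart from splits, each job is added to a set $A(S)$ at most once: at its release, or at the start of the epoch in which it is due. Each addition raises $\Phi$ by at most $L$. Removing a server by Rule 3 does not change $\Phi$. By superadditivity, no split raises it.

A timed split leaves $k_1$ and $k_2$ deadlines strictly inside its two parts, where
$$k_1+1\le\lfloor(k+1)/2\rfloor,\qquad k_2+1\le\lceil(k+1)/2\rceil.$$
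By (1), it lowers $\Phi$ by at least $k$. Since $\Phi$ starts at zero and is never negative, the claim follows. ∎

**Lemma IV.3.** $\sum_{\text{balanced splits}}(d-Lk)\le(L+1)M$.

*Proof.* Let $\Psi$ be the sum of $B(\operatorname{rk}w)$ over the pending servers. Up to the argument $2n+2$, the increments of $B$ are at most $L+1$.

A root raises $\Psi$ by at most $(L+1)\operatorname{rk}w$. By Lemma III.2 and superadditivity, a timed split raises it by at most $(L+1)(k+1)$. Rule 3 does not change it.

After a balanced split, the two parts contribute at most
$$B(\sigma)-(\sigma-1)\le B(\operatorname{rk}w)+(L+1)k-(d+k),$$
by Lemma III.3 and (1). So $\Psi$ falls by at least $d-Lk$. Again, $\Psi$ starts at zero and is never negative. ∎

**Theorem IV.1 (Optimal Scheduling).** *On every platform, the rules produce a feasible schedule on-line for every admissible system of $n$ fixed-utilization tasks if $C=2L+1$ or $C=n$. Suppose that $N$ jobs are released before time $T$.*

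- *With $C=2L+1$, there are at most $2(L+3)N$ reconfigurations and $2(2L+1)(L+3)\kappa N$ switches before $T$.*
- *With $C=n$, there are at most $(L+3)N$ reconfigurations before $T$.*

*Proof.* Let $C=2L+1$. Every balanced split has $d-Lk\ge(L+1)k$, so Lemma IV.3 gives
$$\sum_{\text{balanced}}k\le M,\qquad \sum_{\text{balanced}}d\le(L+1)M+LM=CM.\tag{2}$$

By Lemmas III.2 and III.3, the total rank of the executed and pending servers is at most $M+\sum_{\text{balanced}}k\le2M$. Each has rank at least one, so there are at most $2M\le2(L+3)N$ of them. Hence only finitely many steps occur before $T$. The schedule is thus defined for all times, and Lemma IV.1 shows that it is feasible. Every reconfiguration is the start of an executed server, which gives the first bound.

A reconfiguration occurs either at the start of an epoch or at the cut of a split. In the second case, the configurations on both sides are vertices of the $d$-dimensional face of the server that was split. Lemma II.1 bounds the switches by $\kappa d$. In the first case, both lie in the smallest face containing $x^*$, so the switches number at most $\kappa$ times the rank of the root.

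Timed splits have $d\le Ck$. Roots and timed splits together therefore account for at most $\kappa CM$ switches. By (2), the same bound holds for balanced splits. Lemma IV.2 now gives the second bound.

If $C=n$, every balanced split has $k=0$, because $d\le n$. The total rank is then at most $M$, and the same argument gives feasibility and the last bound. ∎

### D. Complexity

**Theorem IV.2 (Complexity).** *Suppose that all data are rational, configurations have polynomial encoding length, and linear functions can be maximized over $V$ in polynomial time. Then the schedule up to time $T$ can be computed in time polynomial in the size of the data revealed before $T$.*

*Proof.* For rational polytopes of bounded encoding complexity, optimization and separation are polynomially equivalent, and either allows vertices and affine hulls to be computed [5, Ch. 6]. We can thus separate over $K$, find $x^*$, and optimize over $Z$ and its slices. We can also compute $\operatorname{rk}w=\dim(K\cap(w-K))$. This implements timed splits.

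For a balanced split, let $z(\ell)$ be the lexicographically smallest point of $Z\cap\{|z|=\ell\}$. As in parametric linear programming, $z(\ell)$ follows a path of edges from $0$ to $w$. The rank is constant in the interior of each edge and is no larger at its ends.

Bisect on $\ell$, maintaining
$$\operatorname{rk}z(\ell^-)\le\lfloor\sigma/2\rfloor<\operatorname{rk}z(\ell^+).$$
The values of $|z|$ at the vertices of $Z$ are rationals of polynomial size. After polynomially many steps, $[\ell^-,\ell^+]$ contains the value of exactly one vertex $z$ of the path, and continued fractions recover it. This vertex has rank at most $\lfloor\sigma/2\rfloor$, and $\zeta=z(\ell^+)$ is interior to an edge at $z$. The proof of Lemma III.3 shows that $z$ is a balanced split.

Finally, each chosen $z$ solves a nonsingular integer system whose coefficients have size bounded independently of $w$ and $\ell$. Its right-hand side is an integer linear function of $w$ and $\ell$. By Cramer's rule, a split adds only polynomially many bits to a common denominator of all budgets and revealed deadlines. There are $O(NL)$ splits, so all numbers have polynomial size. ∎

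### E. Illustration

Take three tasks of utilization $2/3$ on two identical processors, with first deadlines $3$, $6$ and $12$. Write a budget as $(a_1,a_2,a_3)$, where $a_i$ is the time during which $\tau_i$ is the task left out. Then $e_i=0$ means $a_i=|w|/3$.

The root $(4,4,4)$ is cut at time $3$ into $(1,1,1)$ and $(3,3,3)$. Balanced splits turn the first part into three configurations. Suppose that at time $3$ task $\tau_1$ announces the deadline $12$. Only $\tau_2$ now has a deadline inside $[3,12)$, so the cut at time $6$ may give $(2,1,0)$ and $(1,2,3)$. Task $\tau_3$ then runs throughout $[3,6)$. Task $\tau_1$ falls behind and is repaid by the second server, whatever deadline $\tau_2$ announces at time $6$.

## V. Assessment

### A. Lower Bounds

The factor $\kappa$ in Theorem IV.1 is necessary on every rate platform, even off-line.

**Theorem V.1 (Width).** *On any rate platform of width $\kappa\ge1$, and for any integer $T\ge1$, some admissible periodic system needs at least $\kappa T/(T+n-1)$ switches per job in each hyperperiod.*

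*Proof.* Take an edge along which $\kappa$ speeds change, including that of $\tau_i$. Let $u$ be a point of this edge that is not in $V$. Give $\tau_i$ period $1$ and the other tasks period $T$.

A feasible schedule averages $u$ over each hyperperiod, so it uses only configurations on the edge. None of them gives $\tau_i$ speed $u_i$. Hence there is a reconfiguration inside each period of $\tau_i$, and it changes $\kappa$ speeds. A hyperperiod contains $T+n-1$ jobs. ∎

The next result shows that the bound of $L+3$ reconfigurations is asymptotically within a factor of two of the best possible.

**Theorem V.2 (On-Line Lower Bound).** *Let $n\ge3$ and $h=\lfloor\log_2(n-1)\rfloor$. There are a rate platform, an admissible system and a time $H$ such that every optimal on-line scheduler makes at least $(h-1)/2$ reconfigurations per job before $H$. On this platform, any task may be idled at any time.*

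*Proof.* Put $q=2^h$. For $\omega\in\{0,\dots,q\}$ and $0\le j<q$, let
$$g_j(\omega)=\gamma\,(-1)^\omega\binom q\omega\omega^j,$$
where $0^0=1$ and $\gamma>0$ is small enough that all $|g_j|\le1$. Each $g_j$ sums to zero, since the $q$-th finite difference of $\omega^j$ vanishes.

Let $p$ be a probability vector supported on at most $k\le q$ points. By the Vandermonde determinant, $g_0,\dots,g_{k-1}$ cannot all have mean zero under $p$. By compactness, there is a $\delta\in(0,1]$ such that, for all such $k$ and $p$,
$$\max_{j<k}\Big|\sum_\omega p_\omega g_j(\omega)\Big|\ge\delta.\tag{3}$$
Set $\theta=\delta/20$, $R=2h$ and $H=R+1$. Choose $0<\varepsilon\le1/q$ so that $\eta:=q\,\varepsilon\,q!\,H\le\theta^{h+1}$.

*a) The platform.* Give every task utilization $U=q^2+1$. For $1\le i\le q$, let $f_i=\sum_{j<q}(i\varepsilon)^jg_j$. For each $\omega$ there is a *full* configuration, in which

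- $\tau_i$ has speed $U+f_i(\omega)$ for $i\le q$;
- $\tau_{q+1}$ has speed $U-\sum_if_i(\omega)$;
- any further task has speed $U$.

These speeds are positive, and the full configurations are distinct by the Vandermonde determinant. Add all configurations obtained from them by setting some speeds to zero. The mean of the full configurations shows that the system is admissible.

In every input below, $H$ is a deadline of all tasks. Full configurations have total speed $nU$ and the others have less. A feasible schedule therefore uses a full configuration $\omega(t)$ at each time $t<H$.

*b) Simultaneous deadlines.* Put $Y_j(t)=\int_0^tg_j(\omega(t'))\,dt'$ and $Q_t(x)=\sum_jY_j(t)x^j$. Each $Y_j$ is 1-Lipschitz, and $y_i(t)=Q_t(i\varepsilon)$ for $i\le q$.

Suppose that $k$ of these tasks have a deadline at $t\le H$. Then $Q_t$ vanishes at $k$ points of $(0,q\varepsilon]$. By Rolle's theorem, $Q_t^{(j)}$ has a zero in that interval for every $j<k$. Since $|Q_t^{(j+1)}|\le q!\,H$ on $[0,1]$,
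$$|Y_j(t)|\le|Q_t^{(j)}(0)|\le\eta\qquad(j<k).\tag{4}$$
This conclusion does not depend on which $k$ tasks share the deadline.

*c) The input.* For $i\le q$, write $i-1$ in binary as $b_1\dots b_h$, and let $o_i=\sum_lb_l\theta^l$. Between $0$ and $H$, give $\tau_i$ the deadlines $r+o_i$ for the *rounds* $r=1,\dots,R$. The other tasks have no deadline in $(0,H)$. Since $n\le 2q$, at most $(R+2)q$ jobs are released before $H$.

A *cluster* of level $l\in\{1,\dots,h\}$ consists of the $k=2^{h-l}$ tasks that share their first $l$ digits. Let $t$ and $\bar t$ be its first and last deadlines in some round, so $\bar t-t\le2\theta^{l+1}$.

Consider the alternative input in which $\bar t$ is added to the deadline set of every task in the cluster. The scheduler receives the same information in both inputs before $t$, so $Y_j(t)$ is the same in both. Applying (4) at $\bar t$ in the alternative input gives
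$$|Y_j(t)|\le\eta+2\theta^{l+1}\qquad(j<k).\tag{5}$$

*d) The count.* Take two clusters of level $l$ that share their first $l-1$ digits. In a given round, consider the gap from the last deadline of the earlier cluster to the first deadline of the later one. Its length is at least $\theta^l-2\theta^{l+1}\ge\theta^l/2$.

Apply (5) to both clusters. By the Lipschitz bound, each $Y_j$ with $j<k$ changes across the gap by at most $2\eta+6\theta^{l+1}\le8\theta^{l+1}$. The mean of $g_j$ over the gap thus has absolute value at most $16\theta<\delta$. By (3), more than $k$ configurations are used, so at least $k$ reconfigurations lie inside the gap.

All gaps have disjoint interiors. Each round has $2^{l-1}$ gaps of level $l$, which together contribute $q/2$ reconfigurations. The number per job is therefore at least
$$\frac{Rhq/2}{(R+2)q}=\frac{h^2}{2(h+1)}\ge\frac{h-1}2.\qquad∎$$

### B. Width of Common Platforms

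**Theorem V.3 (Common Platforms).**

1. *For identical processors, with or without affinity masks, and for uniform processors, the rate platform has $\kappa\le2$.*
2. *For unrelated processors of $\nu$ types, the mode platform that records each task's processor type has $\kappa\le\nu+1$.*
3. *Suppose that each mode uses an integer amount in $[0,W]$ of each of $\rho$ resources, where $W\ge1$ is an integer, and that the resource capacities are the only constraints. Then $\kappa\le(2\rho W+1)^\rho$.*

*Proof.* In case 1, $P$ is a polymatroid. For uniform processors, its rank function on a set $X$ is the sum of the $\min(|X|,m)$ largest speeds. With affinity masks, it is the largest number of tasks in $X$ that can be matched to processors. Every edge of a polymatroid is parallel to a unit vector or to the difference of two unit vectors [6].

For the other cases, let $v,v'$ be the ends of an edge. The tasks whose states differ cannot be divided into two nonempty sets such that changing either set alone gives a configuration. Two such configurations would lie off the edge, yet have the same midpoint as $v$ and $v'$.

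In case 2, draw an arc from the old mode to the new mode of each changed task. This graph has $\nu+1$ nodes. It decomposes into simple cycles and simple paths, each path leading from a mode that loses tasks to one that gains tasks. Applying any subset of these keeps each mode's count between its values in $v$ and $v'$. Hence there is only one path or cycle, and it has at most $\nu+1$ arcs.

For case 3 we follow an argument from [8]. It uses the Steinitz lemma [7]: vectors in $\mathbb R^\rho$ of norm at most $W$ with sum zero can be ordered so that all partial sums have norm at most $\rho W$. We use the maximum norm.

List the change in resource use of each changed task, and let $\Delta$ be the sum. For each $j$, append $|\Delta_j|$ signed unit vectors that cancel $\Delta_j$. A zero-sum list of more than $(2\rho W+1)^\rho$ such vectors has two equal partial sums in the Steinitz order, so it splits into two zero-sum lists. Our list thus divides into zero-sum parts of at most that size.

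Changing the tasks in any union of parts keeps the use of each resource between its values in $v$ and $v'$. So all changed tasks belong to one part. ∎

Case 3 with $\rho=1$ covers rigid and malleable gang tasks that use at most $W$ processors, with arbitrary speed-up functions. Larger $\rho$ covers the joint allocation of cores, cache partitions and bandwidth units.

In these examples, except with affinity masks, a task can keep its processors while its state is unchanged. Theorem IV.1 then bounds preemptions and migrations together. With affinity masks it bounds starts and stops, but not moves of running tasks made to accommodate other tasks.

### C. Other Task Models

Constrained deadlines and sporadic releases are named in [1] as directions for further work. We treat them in turn. On a mode platform, the width controls the off-line overhead for arbitrary job windows.

**Lemma V.1.** *On a mode platform, consider two sequences of linear objectives that differ only in the coefficients of one task. Every lexicographically optimal configuration for the first is equal or adjacent in $P$ to one that is lexicographically optimal for the second.*

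*Proof.* The two sequences agree on the order of the configurations that put this task in any one mode. Let $v$ be optimal for the first, with mode $a$. Let $b$ be the mode in some optimum for the second. The best configurations with mode $b$ are optimal for the second sequence, so we are done if $a=b$.

Otherwise, restrict $P$ to the face where the mode is $a$ or $b$. Adjust the coefficients of mode $b$ in the first sequence so that the best configurations with that mode tie with $v$. The optima now form a face whose vertices are the best configurations for each of the two modes. The coordinate of mode $b$ is not maximal on this face at $v$. Hence an edge leads from $v$ to a best configuration with mode $b$. ∎

**Theorem V.4 (Arbitrary Windows).** *On a mode platform, consider $N$ jobs with arbitrary windows and requirements, known in advance. Jobs of the same task have disjoint windows, and a task is idle outside its windows. If some schedule gives every job exactly its requirement, then one does so with at most $4N$ reconfigurations and $O(\kappa LN)$ switches.*

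*Proof.* Releases and deadlines divide the horizon into fewer than $2N$ intervals. Group them into batches of $2n$ consecutive intervals, the last possibly smaller. There are fewer than $N/n$ batch boundaries, so these cost at most $N$ switches in any schedule. Cut the jobs at these boundaries, dividing requirements as the given schedule does. At most $2N$ jobs result.

Halving the batches repeatedly gives partitions $\Pi_0,\dots,\Pi_{L+1}$ of the intervals into consecutive groups. Here $\Pi_0$ consists of the batches and $\Pi_{L+1}$ of single intervals.

A *plan* assigns an average $x_I\in P$ to each interval $I$ so that every job receives its requirement. Let $F_I^{-1}$ be the face of $P$ that maximizes the sum of the idle coordinates of the tasks with no job in $I$. The given schedule yields a plan within these faces.

For $j=0,\dots,L+1$, choose a generic vector for each group of $\Pi_j$, and let $c_I$ be the vector of the group containing $I$. Maximize $\sum_I|I|\,c_I\cdot x_I$ over plans with $x_I\in F_I^{j-1}$. Linear programming duality gives a multiplier $\mu_J$ for each job $J$ such that, in an optimal plan, $x_I$ maximizes
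$$c_I\cdot x+\sum_{J\text{ current in }I}\mu_J\,s_{i(J)}(x)$$
over $F_I^{j-1}$. Here $i(J)$ is the task of $J$. Let $F_I^j$ be the face of maximizers. We claim that
$$\sum_{G\in\Pi_j}\max_{I\in G}\dim F_I^j\le2N.\tag{6}$$

Otherwise, select one interval from each group so that the dimensions sum to more than $2N$. Consider perturbations $(\xi_I)$ on these intervals that are parallel to their faces and change no job's work. They form a nonzero subspace, on which $\sum_I|I|\,c_I\cdot\xi_I=0$. Only finitely many subspaces arise from a choice of intervals and faces, so generic vectors avoid this. The same argument for a single interval gives $\dim F_I^j\le n$.

In each interval of the final plan, apply balanced splits with $A=\emptyset$ until all ranks are one. Put $d_I=\dim F_I^{L+1}$. This uses at most $d_I+1$ pieces. By Lemma II.1 and (1), it makes at most $\kappa B(d_I+1)\le\kappa Ld_I$ switches. By (6), there are fewer than $4N$ pieces, and at most $2\kappa LN$ switches inside intervals.

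It remains to count switches between consecutive intervals $I,I'$ of one batch. Let $j$ be the last level at which they share a group. Each group arises in this way for at most one pair. The objectives defining $F_I^j$ and $F_{I'}^j$ differ only for the $p$ tasks with a release or deadline between the two intervals.

By Lemma V.1, the last configuration of $I$ is within $p$ edges of a vertex of $F_{I'}^j$. The transition therefore costs at most $\kappa(p+\dim F_{I'}^j)$ switches. The values of $p$ sum to at most $2N$, and (6) bounds the dimensions at each level. The total is $O(\kappa LN)$. ∎

A *sporadic* task of period $T_i$ releases jobs at unannounced times at least $T_i$ apart. Each job needs $u_iT_i$ work within $T_i$ time units. Theorem IV.1 does not extend to such tasks.

**Theorem V.5 (Sporadic Releases).** *There are three unrelated processors and four tasks with admissible utilizations such that the following holds for every integer $T\ge1$. With periods $T,T,T+1,T+1$, every on-line scheduler that is correct for all sporadic releases makes at least $T/2$ reconfigurations per job on some input.*

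*Proof.* The speeds and utilizations are as follows.

| Task | Processor 1 | Processor 2 | Processor 3 | Utilization |
|---|---|---|---|---|
| $\tau_1$ | 2 | 1 | 0 | 3/2 |
| $\tau_2$ | 2 | 0 | 1 | 3/2 |
| $\tau_3$ | 0 | 1 | 0 | 1/2 |
| $\tau_4$ | 0 | 0 | 1 | 1/2 |

The utilization vector is the mean of the attainable speed vectors $(2,1,1,0)$ and $(1,2,0,1)$. Every configuration satisfies
$$s_1+2s_2+s_3\le5,\qquad 2s_1+s_2+s_4\le5,\qquad s_1+s_2\le3.$$
The utilizations satisfy all three with equality.

Release $\tau_1$ and $\tau_2$ at every multiple of $T$, and never release the others. At any integer time $t$, task $\tau_3$ could instead begin releasing periodically. One of its deadlines would eventually be a multiple of $T$. By the first inequality, meeting that common deadline requires $y_1(t)+2y_2(t)\ge0$. The same argument with $\tau_4$ gives $2y_1(t)+y_2(t)\ge0$.

The third inequality gives $y_1(t)+y_2(t)\le0$. Hence $y_1(t)=y_2(t)=0$ at every integer time. No configuration has $s_1=3/2$, so there is a reconfiguration between any two consecutive integers. Only two jobs are released every $T$ time units. ∎

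## VI. Related Work

The task model, and the aim of keeping a deadline from disturbing unrelated tasks, come from [1]. For identical processors, the $O(\log m)$ bound of RUN [4] is better than our general bound. U-EDF [9] and QPS [10] are optimal on identical processors for implicit-deadline sporadic tasks as well.

On other platforms, optimal schedulers usually compute a template and repeat it, either between consecutive deadlines or in a frame that divides all periods. This has been done for uniform processors [11], affinity masks [12], unrelated processors [13]–[15] and gang tasks [16]. The general guarantee of this method is $n+1$ configurations per slice, by Carathéodory's theorem. Massa et al. [17] carry the server technique to heterogeneous processors and evaluate its overhead experimentally. We know of no earlier polylogarithmic bound per job at full capacity for general platforms, and of no earlier logarithmic on-line lower bound.

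Van den Heuvel and Thomassé [18] prove an analogue of McNaughton's rule for every matroid. In our terms, it gives constant overhead per job when all periods are equal. Describing a platform by a polytope of rates is standard in polytope scheduling [19], where the objectives are completion time and flow time.

Lemma III.1 is the usual dimension count for basic solutions. Lemma III.3 is a relative of the theorems of Barba et al. [20] and Dobbins [21], which write a point of a polytope as an equally weighted mean of points in low-dimensional faces. We do not need equal weights, which allows an elementary and algorithmic proof with side constraints. Splitting only the first server at a median resembles incremental sorting [22].

## VII. Conclusion

Fixed-utilization tasks can be scheduled on-line at full capacity on any finite platform with $O(\log n)$ reconfigurations per job. This order cannot be improved in general. On rate platforms, the worst-case number of switches per job lies between $\kappa$ and $O(\kappa\log^2n)$.

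We have not closed this last gap. The scheduler also solves linear programs at run time, and its switch bound has large constants, so its practical value remains to be tested. Finally, Theorem V.5 leaves open which platforms admit bounded on-line overhead for sporadic tasks.
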